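# A Gaussian coupling and a sharp Nagaev-type inequality for diagonal-free quadratic forms with fat tails

Claude

*Autonomous unpublished manuscript*

## Abstract

The known Nagaev-type inequality for a diagonal-free quadratic form in independent centered variables with $q\ge2$ finite moments has an exponential term and a polynomial term. We show that the numerator of the polynomial term bounds, up to a constant, the $q$-th moment of the error in a coupling with the corresponding Gaussian form. The exponential term can therefore be replaced by the exact Gaussian tail at a shifted level. The coupling holds for all partial sums and for any finite number of forms at once, in $p$-variation for any fixed $p>q$. It needs no spectral condition and loses no factor depending on the dimension. For $q>2$ and every coefficient matrix, its error has the optimal order over laws with given moment bounds.

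## 1. Introduction

Many second-order statistics are controlled through the tail of a quadratic form. Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^\top$ have independent centered entries, and let $A=(a_{ij})$ be symmetric with zero diagonal, Frobenius norm $|A|_F$ and spectral norm $|A|$. If the entries have sub-Gaussian norm at most $K$, the inequality of Hanson and Wright (1971), in the form of Rudelson and Vershynin (2013), reads
$$
P(|\varepsilon^\top A\varepsilon|\ge y)\le 2\exp\Big(-c\min\Big(\frac{y^2}{K^4|A|_F^2},\frac{y}{K^2|A|}\Big)\Big).
$$
Skórski (2027) obtained sharp constants when the variance proxy equals the variance.

Under polynomial moment conditions, Giné et al. (2000) and Adamczak (2006) proved moment inequalities for canonical U-statistics. Tail bounds were studied by Buterus and Sambale (2023) and, for time series, by Bonnerjee et al. (2024). Our starting point is Theorem 2.1 of the source article [S]. Put $\mu_q=\max_i\|\varepsilon_i\|_q$ and $\|A\|_{p,q}=[\sum_j(\sum_i|a_{ij}|^p)^{q/p}]^{1/q}$. For $q\ge2$ and $y\gtrsim\mu_2\mu_q|A|_F$, that theorem gives
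$$
P(|\varepsilon^\top A\varepsilon|\ge y)\lesssim \frac{L_q^*}{y^q}+\exp\Big(-\frac{y}{C_q\mu_2^2|A|_F}\Big),\qquad
L_q^*=\mu_2^q\mu_q^q\|A\|_{2,q}^q+\mu_q^{2q}\|A\|_{q,q}^q. \tag{1}
$$
The exponential term has no Gaussian regime and does not involve the spectral norm. Ideally it would be the tail of $g^\top Ag$, where $g$ is centered Gaussian with the covariance of $\varepsilon$. Invariance principles such as those of Götze and Tikhomirov (1999) and Mossel et al. (2010) compare the two laws, but their uniform error bounds do not decay in $y$.

For linear forms there is a complete answer. Extending Komlós et al. (1976), Sakhanenko (1985) constructed a coupling with
$$
E\max_{k\le n}\Big|\sum_{i\le k}(\varepsilon_i-g_i)\Big|^q\le C_q\sum_iE|\varepsilon_i|^q, \tag{2}
$$
and a Nagaev inequality with the exact Gaussian tail follows. The strong approximations for quadratic statistics that we know of rely on additional structure. Kouritzin (1995), Horváth and Shao (1999) and Berkes et al. (2014) work with time series, and Li et al. (2026) approximate a U-statistic through its linear projection.

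We prove the analogue of (2) for every symmetric diagonal-free matrix, with $L_q^*$ on the right-hand side. The absence of any further factor matters here, since a coupling that lost even a power of $\log n$ would not recover (1).

Throughout, $|\cdot|$ is the Euclidean norm of a vector or the spectral norm of a matrix, $|\cdot|_p$ is the $\ell_p$ norm, and $\|X\|_t=(E|X|^t)^{1/t}$. The coordinate vectors are $e_i$. Constants $C,c$ may change from line to line, and subscripts show what they depend on.

## 2. Main Result

We allow vector coefficients, so that $N$ forms are treated together. For $b_i\in\mathbb R^N$ and $a_{ij}=a_{ji}\in\mathbb R^N$ with $a_{ii}=0$, let
$$
Q_k(x)=\sum_{i\le k}b_ix_i+\sum_{i,j\le k}a_{ij}x_ix_j,\qquad Q(x)=(Q_k(x))_{k=0}^n .
$$
A *path* is a sequence $v=(v_k)_{k=0}^n$ in $\mathbb R^N$ with $v_0=0$. Its $p$-variation norm is
$$
[v]_p=\Big(\sum_{\alpha=1}^N\ \max_{k_0<k_1<\cdots}\ \sum_l|v^\alpha_{k_{l+1}}-v^\alpha_{k_l}|^p\Big)^{1/p}\ \ge\ \max_{k,\alpha}|v_k^\alpha| .
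$$

**Theorem 2.1.** *Let $2\le q<p<\infty$. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent, with $E\varepsilon_i=0$, $E\varepsilon_i^2=\sigma_i^2$ and $E|\varepsilon_i|^q<\infty$. For symmetric diagonal-free coefficients as above, put*
$$
L_q=\sum_iE|\varepsilon_i|^q\Big\{\Big(|b_i|^2+\sum_j|a_{ij}|^2\sigma_j^2\Big)^{q/2}+\sum_j|a_{ij}|^qE|\varepsilon_j|^q\Big\}.
$$
*Then $\varepsilon$ can be coupled with a vector $g$ of independent $N(0,\sigma_i^2)$ variables so that*
$$
E\,[Q(\varepsilon)-Q(g)]_p^q\le C_{p,q}L_q. \tag{3}
$$
*In particular, taking $p=2q$, there is a coupling with $E\max_k|Q_k(\varepsilon)-Q_k(g)|_\infty^q\le C_qL_q$. The constants do not depend on $n$, $N$, the coefficients or the laws.*

When $N=1$ and all $a_{ij}$ vanish, this contains (2). In the *scalar case*, meaning $N=1$ and all $b_i=0$, we have $Q_n(x)=x^\top Ax$ and $L_q\le L_q^*$.

**Corollary 2.2.** *Under the assumptions of Theorem 2.1, let $\Phi$ be a real function of paths that is $1$-Lipschitz for $[\cdot]_p$. For all $y\in\mathbb R$ and $z>0$,*
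$$
P\big(\Phi(Q(\varepsilon))\ge y+z\big)\le P\big(\Phi(Q(g))\ge y\big)+C_{p,q}L_q/z^q, \tag{4}
$$
*and the same holds with $\varepsilon$ and $g$ interchanged. In the scalar case, if $\mu_2|A|>0$, then for all $y,z>0$,*
$$
P\Big(\max_{k\le n}|Q_k(\varepsilon)|\ge y+z\Big)\le 2\exp\Big(-\frac{y^2}{4\mu_2^4|A|_F^2+4\mu_2^2|A|\,y}\Big)+\frac{C_qL_q}{z^q}, \tag{5}
$$
*and*
$$
\big|\,\|\varepsilon^\top A\varepsilon\|_q-\|g^\top Ag\|_q\big|\le C_qL_q^{1/q}. \tag{6}
$$

**Remark 1.** Take $z=y$ in (5), and use $|A|\le|A|_F$ and $u^2/(1+u)\ge u-1$. This gives (1) at every level, and for the maximal partial sum.

The gain can be large. Let $a_{ij}=1\{|i-j|=1\}$, and let the $\varepsilon_i$ be i.i.d. with a fixed nondegenerate law. At the level $y=C\sqrt{n\log n}$ with $C$ large, (5) gives $O(n/y^q)$, whereas (1) gives only $\exp(-c\sqrt{\log n})$.

Inequality (6) is a two-sided Rosenthal inequality in which the Gaussian term has constant one.

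Next we show that both parts of $L_q^*$ are needed for each individual matrix, even if only the terminal value is coupled.

**Theorem 2.3.** *Let $q>2$ and $0<u\le v$, and let $A$ be real, symmetric and diagonal-free. Put $L=u^qv^q\|A\|_{2,q}^q+v^{2q}\|A\|_{q,q}^q$. Then*
$$
\tfrac12L\le\sup\ \inf\ E|\varepsilon^\top A\varepsilon-g^\top Ag|^q\le C_qL .
$$
*The supremum is over independent centered variables with $\mu_2\le u$ and $\mu_q\le v$. The infimum is over couplings with the Gaussian vector of Theorem 2.1.*

**Remark 2.** Inequality (3) fails for $1\le p<q$. Take random signs $\varepsilon_i$ and $Q_k(x)=\sum_{2i\le k}x_{2i-1}x_{2i}$, so that $L_q\le n$. Under any coupling,
$$
[Q(\varepsilon)-Q(g)]_p^p\ge\sum_{2i\le n}\big||g_{2i-1}g_{2i}|-1\big|^p .
$$
By Jensen's inequality, the left side of (3) is at least $cn^{q/p}$ for $n\ge2$. We do not settle the endpoint $p=q$. The coupling also does not cover diagonal entries, which can be added to (5) by a union bound as in [S].

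**Remark 3.** Let $A$ be an infinite symmetric diagonal-free matrix with $\sup_i\sum_ja_{ij}^2<\infty$, and let $\sup_i\|\varepsilon_i\|_q<\infty$. Put $c_k=k^{1/q}\log^\beta(k+1)$ with $\beta>1/q$. Then there is a coupling with
$$
Q_k(\varepsilon)-Q_k(g)=O(c_k)\quad\text{almost surely.}
$$
To see this, apply Theorem 2.1 to the coefficients $a_{ij}/c_{\max(i,j)}$, for which $L_q\le C\sum_ic_i^{-q}<\infty$. Summation by parts gives $E\max_{k\le n}c_k^{-q}|Q_k(\varepsilon)-Q_k(g)|^q\le C$ uniformly in $n$. Extend these couplings to infinite sequences. They have fixed marginals, so they have a weak limit point, and it satisfies the same bound for every $n$.

## 3. Proof

We first state some known tools. Lemmas 3.2–3.5 then treat bounded variables, losing a small power of the dimension, and Lemma 3.6 removes that loss. The proof of Theorem 2.1 reduces fat tails to bounded variables by conditioning.

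Bounding a transport cost by the velocity of an interpolation follows Otto and Villani (2000), Ledoux et al. (2015) and Bonis (2020). Integration by parts on the smooth component of a mixture is used by Bally and Caramellino (2019). Lemma 3.2 uses a variant of decoupling by random subsets (see Rudelson and Vershynin, 2013), and Lemma 3.6 uses the Rademacher–Menshov dyadic decomposition.

Below, $\gamma$ is a standard Gaussian vector. A random variable is *tame* if it has mean $0$, variance $1$ and absolute value at most $2$. A *quadratic map* is a vector-valued polynomial of degree at most two that is affine in each variable.

For a given norm, $\mathcal W(X,Y)$ denotes the $L^q$ Wasserstein distance between the laws of $X$ and $Y$. It satisfies the triangle inequality and is attained by a coupling. Also, $\mathcal W^q$ is at most the expectation of $\mathcal W^q$ between the conditional laws given a common $\sigma$-field (Villani, 2009, Theorem 4.8). A coupling of $f(X)$ and $f(Y)$ lifts to a coupling of $X$ and $Y$ by conditional sampling.

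**Lemma 3.1.**

*(a) Let $B_j$ be $d_1\times d_2$ matrices and $\zeta_j$ independent standard normal variables or random signs. With $v=\max(|\sum B_jB_j^\top|,|\sum B_j^\top B_j|)$,*
$$P\Big(\Big|\sum\zeta_jB_j\Big|\ge x\Big)\le(d_1+d_2)e^{-x^2/(2v)}.$$

*(b) Let $u:\mathbb R^m\to\mathbb R^m$ be locally Lipschitz, with $u$ and $\nabla u$ of polynomial growth. Put $\delta u=\sum_i(x_iu_i-\partial_iu_i)$. For $t\ge2$,*
$$\|\delta u(\gamma)\|_t\le C_t\big(\|u(\gamma)\|_t+\||\nabla u(\gamma)|_F\|_t\big).$$

*(c) Let $X_\vartheta,V_\vartheta$, $\vartheta_0\le\vartheta\le1$, be jointly measurable processes in $\mathbb R^d$. Suppose the law of $X_\vartheta$ is weakly continuous, $\sup_\vartheta\|V_\vartheta\|_q<\infty$, and $\frac d{d\vartheta}E\phi(X_\vartheta)=E\langle\nabla\phi(X_\vartheta),V_\vartheta\rangle$ for all $\phi\in C_c^\infty$. Then, for the norm $|\cdot|_\infty$,*
$$\mathcal W(X_{\vartheta_0},X_1)\le\int_{\vartheta_0}^1\||V_\vartheta|_\infty\|_q\,d\vartheta.$$

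*(d) Let $s>2$ and let $Z$ be a martingale in $\mathbb R^N$ with $Z_0=0$. Then $E[Z]_s^2\le C_sE|Z_n|^2$. If its increments $Y_j$ are independent, then for $t\ge2$,*
$$E[Z]_s^t\le C_{s,t}\Big\{\Big(\sum E|Y_j|^2\Big)^{t/2}+\sum E|Y_j|^t\Big\}.$$

*Proof of Lemma 3.1.* Part (a) is Theorem 1.5 of Tropp (2012). Part (b) is Meyer's inequality (Nualart, 2006, Proposition 1.5.4).

In (c), the laws solve the continuity equation with velocity $E(V_\vartheta\mid X_\vartheta=x)$. By Theorem 8.2.1 of Ambrosio et al. (2008), they are the marginals of a random integral curve of this field. The inequalities of Minkowski and Jensen bound the displacement of that curve.

For (d), use $[Z]_s^2\le\sum_\alpha[Z^\alpha]_s^2$ and the scalar inequality of Lépingle (1976). The second claim follows from the first and Hoffmann-Jørgensen's inequality in the norm $[\cdot]_s$ (Ledoux and Talagrand, 1991, Theorem 6.20), since a path with the single jump $Y_j$ has norm at most $|Y_j|$. ∎

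In Lemmas 3.2–3.5, $\nu\ge2$, and $F:\mathbb R^m\to\mathbb R^d$ is a quadratic map with Jacobian $J$ such that
$$
m,d\le\nu,\qquad E|\partial_iF(\gamma)|^2\le1\quad(i\le m). \tag{7}
$$
We fix an integer $\ell\ge1$. The notation $X\prec a$ means that $\|X\|_t\le C_{t,\eta,\ell}\,\nu^\eta a$ for all $t\ge2$ and $\eta>0$. This relation is stable under products of boundedly many factors, sums of $O(\log\nu)$ terms and maxima of $O(\nu)$ terms. Polynomials are evaluated at $\gamma$ unless stated otherwise.

Let $U(x)$ be an affine matrix function with $m$ columns and at most $4\nu$ rows. Let $D_U$ be the constant matrix whose $i$-th column is $(\partial_iU)e_i$. For $r\ge1$, call $U$ *$r$-flat* if
$$
|U|\prec1,\qquad\max_i|Ue_i|\prec1/r,\qquad|D_U|\prec1/r .
$$
Stacking two matrices preserves these three bounds.

**Lemma 3.2.** *Let $(\gamma_i,W_i)$, $i\le m$, be independent pairs, with $\gamma_i$ standard normal, $EW_i=0$ and $\|W_i\|_t\le C_t$ for all $t$. Put $W=\operatorname{diag}(W_i)$. If $U$ is $r$-flat, then $|UWU^\top|\prec1/r$.*

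*Proof of Lemma 3.2.* Since $|D_U\operatorname{diag}(\gamma)|\prec1/r$ and $|W|\prec1$, we may replace $U$ by $U-D_U\operatorname{diag}(\gamma)$. The $i$-th column $u_i$ then does not involve $\gamma_i$. Put $f_i=u_iu_i^\top$.

Let $W'$ be a copy of $W$ independent of $\gamma$, and let $\Xi'=\sum_iW_i'f_i$. Conditional symmetrization and Lemma 3.1(a) give $|\Xi'|\prec1/r$, because
$$
\Big|\sum_iW_i'^2f_i^2\Big|^{1/2}\le|W'|\,|U|\max_i|u_i|\prec1/r .
$$

For $I\subset\{1,\dots,m\}$, let $\Xi_I=\sum_{i\in I}W_iE(f_i\mid\gamma_{I^c})$. It has the same law as $E(\Xi'\mid W'_I,\gamma_{I^c})$, so $\|\Xi_I\|_t\le\|\Xi'\|_t$. Write $f_i=f_i^{(0)}+f_i^{(1)}+f_i^{(2)}$ for the Hoeffding decomposition by order. Averaging $\Xi_I$ over a random set that contains each index independently with probability $\pi$ gives
$$
\pi\sum_iW_i\big(f_i^{(0)}+(1-\pi)f_i^{(1)}+(1-\pi)^2f_i^{(2)}\big).
$$
This cubic polynomial in $\pi$ has $L^t$ norm at most $\|\Xi'\|_t$ on $[0,1]$. Its derivative at $0$ equals $UWU^\top$, and is a fixed linear combination of four of its values. ∎

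The next lemma constructs a matrix $R$ that makes $JR$ small while moving each coordinate vector only slightly.

**Lemma 3.3.** *For each $r\ge1$ there are polynomial matrices $R,H,K$, with $R$ of degree at most $2\ell$, and an $r$-flat $U$ with at most $2\nu$ rows, such that*
$$
I-R=HU,\qquad JR=KU,\qquad|H|\prec1,\qquad|K^\top\theta|\prec\nu^{1/\ell}r \tag{8}
$$
*uniformly over deterministic unit vectors $\theta$.*

*Proof of Lemma 3.3.* Define
$$
S=EJ^\top J,\quad M=(I+S^{1/2}/r)^{-1},\quad\tilde J=JM,\quad\Sigma=E\tilde J\tilde J^\top,\quad G=\Gamma^{-1/2}\tilde J,
$$
where $\Gamma=\max(\Sigma,r^2)$ is defined by functional calculus. Let $U$ be the stack of $I-M$ and $G$. We have $S_{ii}\le1$ and $I-M=MS^{1/2}/r$. In the semidefinite order, $E\tilde J^\top\tilde J=MSM$ is at most $S$ and at most $r^2I$.

*Flatness.* The constant matrix $I-M$ has norm at most $1$ and columns of length at most $1/r$. Next, $EGG^\top\preceq I$ and $EG^\top G\preceq I$, so $|G|\prec1$ by Lemma 3.1(a). Also $E|Ge_i|^2\le r^{-2}$, and Gaussian hypercontractivity gives $|Ge_i|\prec1/r$.

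For a unit vector $\theta$, let $B$ be the Hessian of $\theta^\top\Gamma^{-1/2}F$. The linear part of $G^\top\theta$ is $MB\gamma$, so $|MB|_F\le1$. Since $B$ has zero diagonal,
$$
\theta^\top(\partial_iG)e_i=e_i^\top MBe_i=-e_i^\top(I-M)Be_i=-r^{-1}\langle S^{1/2}e_i,MBe_i\rangle .
$$
Summing squares over $i$ gives $|D_G|\le1/r$. Hence $U$ is $r$-flat.

*Construction.* Put $\kappa=\nu^{1/\ell}$. Let $\Pi_0$ be the spectral projection of $\Sigma^{1/2}$ for $[0,r]$, and let $\Pi_k$ be the one for $(r\kappa^{k-1},r\kappa^k]$, $1\le k\le\ell$. These sum to $I$ because $\operatorname{tr}\Sigma\le\nu$. Set
$$
T_k=I-G^\top\Pi_kG,\qquad Y_k=I-\Pi_kGG^\top,\qquad R=MT_\ell\cdots T_1 .
$$
Telescoping gives
$$
I-R=(I-M)+\Big(M\sum_{k=1}^\ell T_\ell\cdots T_{k+1}G^\top\Pi_k\Big)G,
$$
which defines $H$ with $|H|\prec1$. Since $GT_k=Y_k^\top G$, we also have $JR=\Gamma^{1/2}Y_\ell^\top\cdots Y_1^\top G$. This defines $K$, with a zero block against $I-M$.

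*The bound on $K$.* We must estimate $Y_1\cdots Y_\ell z$, where $z=\Gamma^{1/2}\theta$. It suffices to treat a unit vector $\theta$ in the range of one $\Pi_k$. If $k=0$, then $|z|=r$, and $|Y_l|\prec1$ gives the claim.

Let $k\ge1$ and put $\omega=(\tilde J\tilde J^\top-\Sigma)\theta$. The matrices $\tilde J_j=\partial_j\tilde J$ satisfy $\sum_j\tilde J_j^\top\tilde J_j\preceq r^2I$ and $\sum_j\tilde J_j\tilde J_j^\top\preceq\Sigma$. By the Gaussian Poincaré inequality,
$$
E|\omega|^2\le2\sum_jE|\tilde J_j\tilde J^\top\theta|^2+2\sum_jE|\tilde J\tilde J_j^\top\theta|^2\le4r^2\,\theta^\top\Sigma\theta\le4r^4\kappa^{2k}.
$$
Hypercontractivity now gives $|\Pi_l\Gamma^{-1/2}\omega|\prec\kappa r$ for all $l\ge k$.

Since $GG^\top z=z+\Gamma^{-1/2}\omega$, we have $Y_lz=1\{l\ne k\}z-\Pi_l\Gamma^{-1/2}\omega$. Applying $Y_\ell,Y_{\ell-1},\dots$ in turn yields
$$
Y_1\cdots Y_\ell z=-\sum_{l=k}^\ell Y_1\cdots Y_{l-1}\Pi_l\Gamma^{-1/2}\omega .
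$$
Only indices $l\ge k$ occur, so the norm of this vector is $\prec\kappa r$. ∎

**Lemma 3.4.** *Let $w_1,\dots,w_m$ be real functions whose suprema and Lipschitz constants are bounded by an absolute constant, with $Ew_i(\gamma_i)=0$. There is a function $V(\gamma)\in\mathbb R^d$ with $|V|_\infty\prec\nu^{1/\ell}$ such that, for all $\phi\in C_c^\infty(\mathbb R^d)$,*
$$
E\sum_iw_i(\gamma_i)\,\partial_i^2(\phi\circ F)(\gamma)=E\langle\nabla\phi(F(\gamma)),V\rangle . \tag{9}
$$

*Proof of Lemma 3.4.* Let $h=\lceil\log_2\nu\rceil$. For $0<j<h$, take $R_j,H_j,K_j,U_j$ from Lemma 3.3 with $r=2^j$. At the two ends take
$$
(R_0,H_0,K_0,U_0)=(0,I,0,I),\qquad(R_h,H_h,K_h,U_h)=(I,0,2^hI,2^{-h}J).
$$
These also satisfy (8) and flatness, with $r=1$ and $r=2^h$ respectively. For the latter, use (7) and $D_J=0$.

Put $P_j=I-R_j$. For a diagonal matrix $W$, define
$$
Z=\sum_{j=0}^{h-1}(P_j-P_{j+1})W(P_j+P_{j+1})^\top,\qquad u_\alpha(x,W)=Z^\top J^\top e_\alpha .
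$$
Telescoping gives $Z+Z^\top=2W$. By (8),
$$
u_\alpha=\sum_{j=0}^{h-1}(H_jU_j+H_{j+1}U_{j+1})\,W\,(U_{j+1}^\top K_{j+1}^\top-U_j^\top K_j^\top)e_\alpha .
$$
The stack of $U_j$ and $U_{j+1}$ is $2^j$-flat. For any pairs as in Lemma 3.2, the $j$-th term therefore has norm $\prec2^{-j}\nu^{1/\ell}2^{j+1}$. Hence
$$
|u_\alpha(\gamma,W)|\prec\nu^{1/\ell}. \tag{10}
$$

Now let $W(x)=\operatorname{diag}(w_i(x_i))$ and $\hat u_\alpha(x)=u_\alpha(x,W(x))$. Since $\partial_i^2F=0$ and $\nabla^2\phi$ is symmetric,
$$
\sum_iw_i\,\partial_i^2(\phi\circ F)=\langle\nabla^2\phi(F),JWJ^\top\rangle=\langle\nabla^2\phi(F),JZJ^\top\rangle=\sum_\alpha\langle\hat u_\alpha,\nabla((\partial_\alpha\phi)\circ F)\rangle .
$$
Gaussian integration by parts gives (9) with $V_\alpha=\delta\hat u_\alpha$.

By Lemma 3.1(b) and (10), it remains to bound $|\nabla\hat u_\alpha|_F$. Let $\gamma'$ be an independent copy of $\gamma$. For $t\ge2$ we have $\||\nabla\hat u_\alpha|_F\|_t\le\|\nabla\hat u_\alpha(\gamma)\gamma'\|_t$. Because $u_\alpha$ is linear in $W$,
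$$
\nabla\hat u_\alpha(\gamma)\gamma'=\frac d{d\psi}\Big|_{\psi=0}u_\alpha\big(\gamma\cos\psi+\gamma'\sin\psi,W(\gamma)\big)+u_\alpha\big(\gamma,\operatorname{diag}(w_i'(\gamma_i)\gamma_i')\big).
$$
Bound (10) applies to the last term. For each fixed $\psi$ it also applies to the function being differentiated. That function is a trigonometric polynomial of degree at most $4\ell+1$, so its derivative at $0$ is a linear combination of $8\ell+3$ of its values, with coefficients depending only on $\ell$. Thus $|V_\alpha|\prec\nu^{1/\ell}$ uniformly in $\alpha$. ∎

**Lemma 3.5.** *Let $\xi_1,\dots,\xi_m$ be independent and tame, and assume (7). For $p,q\ge2$ and $\eta>0$, in the norm $|\cdot|_p$,*
$$
\mathcal W(F(\xi),F(\gamma))\le C_{p,q,\eta}\,\nu^\eta m^{1/p}.
$$

*Proof of Lemma 3.5.* Let $\varphi$ be the standard normal density, and put
$$
w_i(x)=\frac{E(\gamma_i-x)_+-E(\xi_i-x)_+}{\varphi(x)} .
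$$
The numerator is bounded and $1$-Lipschitz. For $|x|\ge2$ we have $w_i(x)=\int_0^\infty ze^{-|x|z-z^2/2}dz$. Hence $w_i$ is bounded and Lipschitz with absolute constants. If $f''$ is bounded and continuous, Taylor's formula gives
$$
Ef(\gamma_i)-Ef(\xi_i)=Ew_i(\gamma_i)f''(\gamma_i). \tag{11}
$$
Taking $f(x)=x^2$ shows that $Ew_i(\gamma_i)=0$.

Take $\xi$, $\gamma$ and $m$ uniform variables on $[0,1]$, all independent. Let $I_\vartheta$ be the set of indices whose uniform variable is at most $\vartheta$. Let $x(\vartheta)$ agree with $\gamma$ on $I_\vartheta$ and with $\xi$ elsewhere. Its coordinates are independent and standardized, with uniformly bounded moments of each order.

Apply Burkholder's inequality in Euclidean space, first to the affine function $\partial_iF$ and then to $F(x)-F(0)=\sum_ix_i\,\partial_iF(x_1,\dots,x_{i-1},0,\dots,0)$. This gives
$$
\|\partial_iF(x(\vartheta))\|_t\le C_t,\qquad\|F(x(\vartheta))-F(0)\|_t\le C_t\sqrt m. \tag{12}
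$$
Differentiating the product law of $x(\vartheta)$ and using (11), we get
$$
\frac d{d\vartheta}E\phi(F(x(\vartheta)))=\frac1\vartheta\,E\sum_{i\in I_\vartheta}w_i(\gamma_i)\,\partial_i^2(\phi\circ F)(x(\vartheta)).
$$

Condition on $(I_\vartheta,\xi)$, and let $\Lambda^2=\max_iE(|\partial_iF(x(\vartheta))|^2\mid I_\vartheta,\xi)$. By (12), $\Lambda\prec1$. Apply Lemma 3.4 to $F/\Lambda$ as a function of the coordinates in $I_\vartheta$, taking $V=0$ if $\Lambda=0$ or $I_\vartheta$ is empty. The construction of $V$ is Borel in the coefficients of $F$. We obtain a velocity as in Lemma 3.1(c) with $|V_\vartheta|_\infty\prec\nu^{1/\ell}/\vartheta$.

Let $\vartheta_0=\nu^{-q-1}$ and choose $\ell\ge2/\eta$. In the norm $|\cdot|_\infty$, Lemma 3.1(c) gives $\mathcal W(F(x(\vartheta_0)),F(\gamma))\le C\nu^\eta$. Moreover $P(x(\vartheta_0)\ne\xi)\le\nu^{-q}$, so (12) and the Cauchy–Schwarz inequality give $\|F(x(\vartheta_0))-F(\xi)\|_q\le C$.

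Hence there is a coupling under which $\Delta=F(\xi)-F(\gamma)$ satisfies $\||\Delta|_\infty\|_q\le C\nu^\eta$. By (12), also $\|\Delta\|_q\le C\sqrt m$. The claim follows from $|\Delta|_p\le|\Delta|_\infty^{1-2/p}|\Delta|^{2/p}$ and Hölder's inequality. ∎

From now on, $\mathcal W$ refers to the path norm $[\cdot]_p$.

**Lemma 3.6.** *Let $2<q<p$. There are $s\in(2,q]$, $t\ge q$ and $C$, depending only on $p$ and $q$, with the following property. Let $f$ be a path-valued quadratic map, and let $\xi$ have independent tame entries and be independent of $\gamma$. Suppose that $\|[\partial_if(x)]_s\|_t\le\lambda_i$ for every vector $x$ that agrees with $\gamma$ on some fixed set of coordinates and with $\xi$ on the rest. Then*
$$
\mathcal W(f(\xi),f(\gamma))^q\le C\sum_i\lambda_i^q .
$$

*Proof of Lemma 3.6.* Put $\beta=(1/q-1/p)/3$ and $t=1/\beta$.

*Step 1.* We show that $s$ can be chosen so that
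$$
\mathcal W(f(\xi),f(\gamma))\le Cm^{1/p+\beta} \tag{13}
$$
whenever $f$ has at most $m$ variables, $m\ge2$, and $E[\partial_if(\xi)]_s^2\le1$ for all $i$. The length and dimension of the paths are arbitrary.

Assume $f(0)=0$. Then $f$ has at most $m^2$ coefficients, which are the paths $E\partial_if(\xi)$ and $E\xi_j\partial_if(\xi)$. Each coefficient $c$ satisfies $[c]_s\le1$. Put $h=m^{-2p/(p-q)}$.

Start from $k_0=0$. Let $k_{j+1}$ be the first time after $k_j$ at which some coordinate of some coefficient differs by more than $h$ from its value at $k_j$. This produces times $k_1<\dots<k_T$ with $Th^s\le\sum_c[c]_s^s\le m^2$. Keep a coordinate $\alpha$ if $|c_k^\alpha|>h$ for some $c$ and $k$. Both $T$ and the number of kept coordinates are at most $m^2h^{-q}$.

Let $\bar c$ be obtained by freezing $c$ at its value at the most recent $k_j$, and setting the coordinates that are not kept to zero. Then $[\bar c]_s\le1$, and all entries of $c-\bar c$ are at most $h$ in absolute value. Therefore
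$$
[c-\bar c]_p^p\le(2h)^{p-s}2^s\le(2m^{-2})^p .
$$
The map $\bar f$ with coefficients $\bar c$ thus satisfies $\|[f(x)-\bar f(x)]_p\|_q\le C$ for $x=\xi$ and for $x=\gamma$. If $T=0$, then $\bar f=0$ and (13) follows.

Otherwise, let $F$ list the increments of $f$ from time $k_{j2^l}$ to time $k_{(j+1)2^l}$, for all kept coordinates and all $j,l\ge0$ with $(j+1)2^l\le T$. It has at most $\nu=2m^4h^{-2q}$ entries, and there are at most $B=1+\log_2\nu$ levels $l$. The intervals of one level do not overlap, so
$$
|\partial_iF|\le\nu^{1/2-1/s}|\partial_iF|_s\le B\nu^{1/2-1/s}[\partial_if]_s .
$$
Every integer interval in $[0,T]$ splits into at most $2B$ dyadic intervals, and nonoverlapping intervals use different ones. Hence
$$
[\bar f(x)-\bar f(x')]_p\le2B\,|F(x)-F(x')|_p .
$$
Lemma 3.5 now bounds the left side of (13) by $C+CB^2\nu^{1/2-1/s+\eta}m^{1/p}$. Here $\nu/2$ is a power of $m$ whose exponent depends only on $p$ and $q$. Choosing $s-2$ and $\eta$ small enough proves (13).

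*Step 2.* Normalize so that $\sum_i\lambda_i^q=1$. Variables with $\lambda_i=0$ do not occur in $f$. For $l\ge0$, the set $I_l=\{i:2^{-l-1}<\lambda_i\le2^{-l}\}$ has at most $m_l=2^{(l+1)q}$ elements.

Replace $\xi$ by $\gamma$ on one set $I_l$ at a time. Let $x$ be the vector just before the replacement on $I_l$, and put
$$
\Lambda_l^2=\max_{i\in I_l}E\big([\partial_if(x)]_s^2\mid x_j,\ j\notin I_l\big).
$$
Then $\|\Lambda_l\|_q\le\|\Lambda_l\|_t\le m_l^\beta2^{-l}$. Apply (13) conditionally on the variables outside $I_l$. The replacement changes the law by a distance of at most
$$
Cm_l^{1/p+2\beta}2^{-l}=2Cm_l^{-\beta}.
$$
These bounds are summable in $l$, and the triangle inequality completes the proof. ∎

We can now prove the results of Section 2.

*Proof of Theorem 2.1.* **Case 1: $q=2$.** Both $Q(\varepsilon)$ and $Q(g)$ are martingales with $E|Q_n|^2\le2L_2$. By Lemma 3.1(d), every coupling satisfies (3).

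**Case 2: $q>2$.** Products of vectors below are taken coordinatewise.

*Step 1: conditionally tame variables.* Let $(\omega_i,\xi_i)$ be independent pairs, independent of $\gamma$, such that $\xi_i$ is tame conditionally on $\omega_i$. Let $y_i$ and $\tau_i\ge0$ be functions of $\omega_i$. Suppose that, for some $\varrho\le1$,
$$
Ey_i=0,\quad E(y_i^2+\tau_i^2)=\sigma_i^2,\quad\|y_i\|_q\le C_q\|\varepsilon_i\|_q,\quad\|\tau_i\|_q\le C_q\varrho\|\varepsilon_i\|_q. \tag{14}
$$
We claim that
$$
\mathcal W\big(Q(y+\tau\xi),Q(y+\tau\gamma)\big)\le C_{p,q}\,\varrho L_q^{1/q}. \tag{15}
$$

Condition on $\omega$. Put $f(x)=Q(y+\tau x)$ and $S^i_k(x)=\sum_{j\le k}a_{ij}x_j$. Then
$$
\partial_if_k(x)=\tau_i1\{k\ge i\}\big(b_i+2S_k^i(y)+2S_k^i(\tau x)\big).
$$
Setting a path to zero before time $i$ does not increase $[\cdot]_s$. By Lemma 3.1(d), the hypothesis of Lemma 3.6 therefore holds conditionally with
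$$
\lambda_i=C\tau_i\Big\{|b_i|+[S^i(y)]_s+\Big(\sum_j|a_{ij}|^2\tau_j^2\Big)^{1/2}\Big\}.
$$
Since $a_{ii}=0$, the expression in braces is independent of $\tau_i$. Lemma 3.1(d), Rosenthal's inequality for nonnegative summands and (14) bound its $q$-th moment by
$$
C\Big\{\Big(|b_i|^2+\sum_j|a_{ij}|^2\sigma_j^2\Big)^{q/2}+\sum_j|a_{ij}|^qE|\varepsilon_j|^q\Big\}.
$$
Hence $E\sum_i\lambda_i^q\le C\varrho^qL_q$, and (15) follows.

*Step 2: a chain of laws from $\varepsilon$ to $g$.* The following construction is made independently for each $i$, and we suppress that index on the new variables. Let $m_h$ and $v_h$ be the mean and variance of the empirical distribution of $2^h$ independent copies of $\varepsilon_i$. Let $X^h$ have the conditional law $N(m_h,v_h)$.

Then $X^0$ has the law of $\varepsilon_i$, and every $X^h$ has mean $0$ and variance $\sigma_i^2$. Apply the Marcinkiewicz–Zygmund inequality to the copies and to their centered squares. With $c=\min(1/2,1-2/q)>0$, this gives
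$$
\|m_h\|_q\le C_q2^{-h/2}\|\varepsilon_i\|_q,\qquad\|v_h-\sigma_i^2\|_{q/2}\le C_q2^{-ch}\|\varepsilon_i\|_q^2. \tag{16}
$$
In particular $m_h+\sqrt{v_h}\,\gamma_i\to\sigma_i\gamma_i$ in $L^q$. Each monomial of $Q$ is a product of independent coordinates, so $\mathcal W(Q(X^h),Q(g))\to0$.

To compare consecutive laws, split $2^{h+1}$ copies into two halves. Denote their means and variances by $(m_+,v_+)$ and $(m_-,v_-)$, labelled so that $v_+\ge v_-$. Take random signs $\zeta,\zeta'$ and standard normal variables $\gamma,\gamma'$, independent of each other and of the copies. Put
$$
\Delta=\frac{m_+-m_-}2,\qquad\chi=\sqrt{v_+-v_-},\qquad\tau=\sqrt{\Delta^2+\chi^2/2},\qquad y=\frac{m_++m_-}2+\sqrt{v_-}\,\gamma' .
$$
Then
$$
X^h\overset d=y+\Delta\zeta+\chi1\{\zeta=1\}\gamma,\qquad X^{h+1}\overset d=y+\tau\gamma .
$$
The first identity holds because $\zeta$ selects one of the two halves uniformly. The second holds because the pooled variance is $v_-+\tau^2$. By (16),
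$$
\|y\|_q\le C_q\|\varepsilon_i\|_q,\qquad\|\tau\|_q\le C_q2^{-ch/2}\|\varepsilon_i\|_q .
$$

We pass through the intermediate variable $Y=y+\Delta\zeta+\chi1\{\zeta=1\}\zeta'$, applying (15) twice.

- To compare $Y$ with $X^h$, condition on the copies, $\gamma'$ and $\zeta$. The shift is $y+\Delta\zeta$, the scale is $\chi1\{\zeta=1\}\le\sqrt2\,\tau$, and the tame variable is $\zeta'$.
- To compare $Y$ with $X^{h+1}$, condition on the copies and $\gamma'$. The shift is $y$ and the scale is $\tau$. The variable $(Y-y)/\tau$ has conditional mean $0$, conditional variance $1$ and absolute value at most $\sqrt3$. When $\tau=0$, use $\zeta'$ in its place.

In both cases (14) holds with $\varrho=2^{-ch/2}$. Therefore
$$
\mathcal W(Q(X^h),Q(X^{h+1}))\le C_{p,q}2^{-ch/2}L_q^{1/q}.
$$
Summing over $h\ge0$ gives $\mathcal W(Q(\varepsilon),Q(g))\le C_{p,q}L_q^{1/q}$. Lifting an optimal coupling of the two paths to $(\varepsilon,g)$ proves (3). ∎

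*Proof of Corollary 2.2.* Inequality (4) and its reverse follow from (3) and Markov's inequality. Inequality (6) follows from (3) with $p=2q$ and Minkowski's inequality.

For (5), let $\lambda$ be the vector of eigenvalues of $(\sigma_ia_{ij}\sigma_j)$. Then $\sum_j\lambda_j=0$, $|\lambda|\le\mu_2^2|A|_F$ and $|\lambda|_\infty\le\mu_2^2|A|$. For $t\ge0$ with $2t|\lambda|_\infty<1$, expanding the logarithm gives the standard bound
$$
\log Ee^{\pm tQ_n(g)}=-\frac12\sum_j\log(1\mp2t\lambda_j)\le\frac{t^2|\lambda|^2}{1-2t|\lambda|_\infty}.
$$
Apply Doob's inequality to $e^{\pm tQ_k(g)}$ with $t=y/(2\mu_2^4|A|_F^2+2\mu_2^2|A|y)$. This bounds $P(\max_k|Q_k(g)|\ge y)$ by the first term of (5). Now use (4) with $p=2q$ and $\Phi(v)=\max_k|v_k|$. ∎

*Proof of Theorem 2.3.* The upper bound follows from Theorem 2.1.

For the lower bound, let $\zeta_i$ be independent random signs. Independently of these and of each other, mark each index with probability $v^q/(2K^q)$. Set $\varepsilon_i=K\zeta_i$ at marked indices and $\varepsilon_i=u\zeta_i/2$ elsewhere. Since $q>2$, the moment constraints hold for large $K$.

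Let $\Omega_K$ be the event that exactly one or two indices are marked. As $K\to\infty$,
$$
E|\varepsilon^\top A\varepsilon|^q1_{\Omega_K}\to\frac{v^q}2\sum_iE\Big|u\sum_ja_{ij}\zeta_j\Big|^q+\frac{v^{2q}}4\sum_{i<j}|2a_{ij}|^q\ \ge\ \frac L2 .
$$
Uniformly over couplings,
$$
E|g^\top Ag|^q1_{\Omega_K}\le\|g^\top Ag\|_{2q}^q\,P(\Omega_K)^{1/2}\to0 .
$$
Minkowski's inequality on $\Omega_K$ completes the proof. ∎

## References

[S] The source article, on a Nagaev-type probability inequality and a Rosenthal-type moment inequality for quadratic forms in random variables with fat tails. (Title and authors are not shown in the copy used here.)

Adamczak, R., 2006. Moment inequalities for U-statistics. Ann. Probab. 34, 2288–2314.

Ambrosio, L., Gigli, N., Savaré, G., 2008. Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd ed. Birkhäuser.

Bally, V., Caramellino, L., 2019. Total variation distance between stochastic polynomials and invariance principles. Ann. Probab. 47, 3762–3811.

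Berkes, I., Liu, W., Wu, W. B., 2014. Komlós–Major–Tusnády approximation under dependence. Ann. Probab. 42, 794–817.

Bonis, T., 2020. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. Probab. Theory Related Fields 178, 827–860.

Bonnerjee, S., Karmakar, S., Wu, W. B., 2024. Gaussian approximation for non-stationary time series with optimal rate and explicit construction. arXiv:2408.02913.

Buterus, P., Sambale, H., 2023. Some notes on moment inequalities for heavy-tailed distributions. arXiv:2308.14410.

Giné, E., Latała, R., Zinn, J., 2000. Exponential and moment inequalities for U-statistics. In: High Dimensional Probability II. Birkhäuser, 13–38.

Götze, F., Tikhomirov, A. N., 1999. Asymptotic distribution of quadratic forms. Ann. Probab. 27, 1072–1098.

Hanson, D., Wright, F., 1971. A bound on tail probabilities for quadratic forms in independent random variables. Ann. Math. Statist. 42, 1079–1083.

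Horváth, L., Shao, Q.-M., 1999. Limit theorems for quadratic forms with applications to Whittle's estimate. Ann. Appl. Probab. 9, 146–187.

Komlós, J., Major, P., Tusnády, G., 1976. An approximation of partial sums of independent RV's, and the sample DF. II. Z. Wahrsch. Verw. Gebiete 34, 33–58.

Kouritzin, M. A., 1995. Strong approximation for cross-covariances of linear variables with long-range dependence. Stochastic Process. Appl. 60, 343–353.

Ledoux, M., Nourdin, I., Peccati, G., 2015. Stein's method, logarithmic Sobolev and transport inequalities. Geom. Funct. Anal. 25, 256–306.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

Lépingle, D., 1976. La variation d'ordre $p$ des semi-martingales. Z. Wahrsch. Verw. Gebiete 36, 295–316.

Li, W., Cai, L., Hu, Q., 2026. Strong Gaussian approximation for U-statistics in high dimensions and beyond. arXiv:2603.10595.

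Mossel, E., O'Donnell, R., Oleszkiewicz, K., 2010. Noise stability of functions with low influences: invariance and optimality. Ann. of Math. 171, 295–341.

Nualart, D., 2006. The Malliavin Calculus and Related Topics, 2nd ed. Springer.

Otto, F., Villani, C., 2000. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal. 173, 361–400.

Rudelson, M., Vershynin, R., 2013. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab. 18 (82), 1–9.

Sakhanenko, A. I., 1985. Estimates in an invariance principle (in Russian). Trudy Inst. Mat. (Novosibirsk) 5, 27–44.

Skórski, M., 2027. A sharp Hanson–Wright inequality by diagonal tilting. arXiv:2612.51047.

Tropp, J. A., 2012. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 389–434.

Villani, C., 2009. Optimal Transport: Old and New. Springer.
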